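# ON THE ACCURACY OF BARRIER METHODS WITH QUASIDEFINITE CHOLESKY FACTORS IN ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short-step barrier method for solvable, suitably scaled linear and convex quadratic programs is analyzed in floating-point arithmetic. Its Newton systems are quasidefinite. They are solved by $LDL^T$ factorization in an *arbitrary* order, with no stability interchanges and no regularization of the problem. Degeneracy, rank deficiency, and an empty interior are allowed.

With unit round-off $u$, the iterates are shown to follow the central path until the barrier parameter reaches $\sqrt u$ times a polynomial in the dimension. At that order of magnitude the factorization can fail. Accuracy of order $u$ is nevertheless attainable. For linear programs, sixteen runs give a backward error of $u$ times a polynomial in the dimension and in a known condition bound for the constraint matrix alone. If a strictly complementary solution exists, one run followed by one full step gives error $O(u)$. If pivots are kept at least $\sqrt u$ in size and of the correct sign, the iteration itself reaches residuals $O(u)$ on every solvable convex quadratic program. In the last two results, $u$ must be sufficiently small and the constants depend on the problem, but not on the ordering.

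**Key words.** symmetric quasidefinite systems, static pivoting, barrier methods, degeneracy, rounding error analysis

**AMS subject classifications.** 65F05, 65G50, 90C05, 90C20, 90C51

## 1. Introduction.

A matrix is *symmetric quasidefinite* (sqd) if, up to a symmetric permutation, it has the form

$$K=\begin{pmatrix}H&A^T\\ A&-G\end{pmatrix}\tag{1.1}$$

with $H$ and $G$ symmetric positive definite. In exact arithmetic, every ordering of $K$ has Cholesky factors $LDL^T$ with $D$ diagonal [Van95]. Vanderbei's barrier code [Van99] exploits this by fixing a sparse ordering before the first iteration.

Gill, Saunders, and Shinnerl [GSS96] bounded the error of such a factorization, assuming that the computed factors are not much larger than the exact ones. They concluded that a regularized barrier method can use a fixed ordering until it nears a solution. They left open the explanation of Vanderbei's success *without* regularization and asked for a direct analysis. They also remarked on the unexpected reliability of the normal equations, which correspond to one particular ordering.

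The difficulty is visible in the matrix

$$\begin{pmatrix}\zeta&1&1\\ 1&-\zeta&0\\ 1&0&-\zeta\end{pmatrix}.\tag{1.2}$$

Its last pivot is about $-2\zeta$, but it is computed as a difference of numbers of size $1/\zeta$. All its digits are lost when $\zeta^2$ is below the unit round-off $u$. In a barrier method, the role of $\zeta$ is played by the barrier parameter $\mu$. One might therefore expect a fixed ordering to cost half the working precision.

We give a direct analysis of a short-step method and show that this loss can be avoided, whatever the ordering. The unmodified factorization is safe down to $\mu\approx\sqrt u$, regardless of conditioning (Theorem 2.1). For linear programs, factorizations in that range already suffice for accuracy of order $u$ (Theorems 2.2 and 2.3). With a floor on the pivots, the iteration continues to $\mu=O(u)$ on every solvable convex quadratic program (Theorem 2.4). We also show that the assumption in [GSS96] can fail by an exponential factor, and we give a pivot rule that makes it unnecessary (§3).

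**1.1. Earlier work.** The closest results are those of Wright. For symmetric indefinite factorizations with stability interchanges, he proved convergence to high accuracy on nondegenerate linear programs and described the loss of accuracy on degenerate ones [Wri97]. For the normal equations with small pivots skipped, he treated degenerate linear programs down to $\mu\approx\sqrt u$ [Wri99]. See also [FGS96]. The convergence analyses of regularized methods in [FO12], [PG21], [CG22] do not model rounding errors in the factorization. We know of no earlier guarantee of accuracy $O(u)$ for degenerate problems and arbitrary fixed orderings.

Several ingredients are borrowed. The barrier method is a standard infeasible one with full Newton steps; cf. [Roo06]. The bound on exact factors is due to Golub and Van Loan [GV79], and Mathias [Mat92] extended it to computed factors under a conditioning hypothesis. Replacing small pivots is established practice [LD98], [AG99], and compensating errors on the diagonal is familiar from incomplete factorization [AJ84]. The restarts in §5 are related to [GSW16] and to the proximity arguments of [DNV20]. Section 6 adapts ideas from the exact-arithmetic theory in [YGTZ93], [BG96].

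**1.2. Notation.** Norms are Euclidean unless marked otherwise. The vector of ones is $\mathbf 1$. The product $z\circ s$ and the quotient $s/z$ are componentwise. The data are binary floating-point numbers, and arithmetic obeys the standard model [Hig02], without overflow or underflow. The letters $L$ and $D$ denote *computed* factors.

Through §5, constants in $O(\cdot)$ are absolute. In §§6–7 they may depend on the optimization problem, but never on $u$, $\mu$, the orderings, or the rounding errors. We write $a\gtrsim b$ for $b=O(a)$ with $a>0$, and $a\asymp b$ if also $b\gtrsim a$.

## 2. The method and the main results.

Consider the problem

$$\text{minimize }\ c^Tx+\tfrac12x^TQx\quad\text{subject to }\ Ax\ge b,\quad x\ge0,\tag{2.1}$$

where $A\in\mathbb R^{m\times n}$ and $Q$ is symmetric positive semidefinite. Equalities and free variables may be split in the usual way, since no interior point will be required. Put $N=n+m$ and $z=(x,y)$. The optimality conditions are

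$$s=Mz+q,\quad z,s\ge0,\quad z\circ s=0,\qquad M=\begin{pmatrix}Q&-A^T\\ A&0\end{pmatrix},\quad q=\begin{pmatrix}c\\ -b\end{pmatrix}.\tag{2.2}$$

The matrix $M$ is monotone: $v^TMv\ge0$ for all $v$.

ASSUMPTION 2.1. *$\|M\|\le1$, and (2.2) has a solution with $z^*\le\mathbf 1$ and $s^*\le\mathbf 1$.*

Given a bound on one solution, this is arranged by scaling $M$ and $q$ by powers of two.

Let $r=\mathbf 1-M\mathbf 1-q$. For $0<\mu\le1$, define

$$p=Mz+q+\mu r-s,\qquad \xi=\mathbf 1-z\circ s/\mu,$$

$$\mathcal N(\mu)=\{(z,s)>0:\ \|\xi\|\le\delta,\ \ \|p\|\le\delta\mu/N\}.$$

Here $\delta\le1/10$ is a sufficiently small positive absolute constant. The central path is given by $p=\xi=0$. Since $r=(\mathbf 1-s^*)-M(\mathbf 1-z^*)$, points of $\mathcal N(\mu)$ satisfy

$$\|Mz+q-s\|\le3\sqrt N\mu,\qquad z^Ts\le2N\mu.\tag{2.3}$$

The method starts from $z=s=\mathbf 1$ and $\mu=1$. Each iteration chooses a floating-point number $\mu^+=(1-\theta)\mu$ with $\delta/(2N)\le\theta\le\delta/N$. It then sets $W=\operatorname{diag}(s/z)$ and computes $d$, $z^+$, and $s^+$ from

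$$(M+W)d=f\equiv\mu^+\mathbf 1/z-(Mz+q+\mu^+r),\tag{2.4}$$

$$z^+=z+d,\qquad s^+=(\mu^+\mathbf 1-s\circ d)/z.\tag{2.5}$$

A given value of $\mu$ is passed after $O(N\log(2/\mu))$ iterations.

With $J=\operatorname{diag}(I_n,-I_m)$, the matrix $K=(M+W)J$ is sqd. System (2.4) is solved by one factorization of $K$ and one pair of triangular solves. The ordering is arbitrary and may even change between iterations. With the indices numbered in that order, row $j$ of the factorization is computed from

$$l_{jk}=\Big(K_{jk}-\sum_{i<k}l_{ji}D_il_{ki}\Big)\Big/D_k\quad(k<j),\qquad \pi_j=K_{jj}-\sum_{k<j}l_{jk}D_kl_{jk}.\tag{2.6}$$

Write $J_j$ for the $j$th diagonal of $J$. We consider two choices of pivot:

- the *plain* rule $D_j=\pi_j$;
- the *floor* rule $D_j=J_j\max\{J_j\pi_j,\sigma\}$, where $\sqrt u\le\sigma\le2\sqrt u$.

Let $\mu_*=C_*N^{7/2}\sqrt u$, where $C_*$ is an absolute constant chosen after $\delta$. The following theorems hold for all orderings and all rounding errors permitted by the model.

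THEOREM 2.1. *Under Assumption 2.1 and the plain rule, every iteration that begins with $\mu\ge\mu_*$ runs to completion and ends in $\mathcal N(\mu^+)$. Its pivots satisfy $J_jD_j\ge2\sqrt u$.*

Example 4.1 shows that the exponent of $u$ in $\mu_*$ cannot be improved.

THEOREM 2.2. *Let $Q=0$ and $\|A\|\le1$, and let (2.1) have a solution. Suppose we know positive bounds $B_b\ge\|b\|$ and $B_c\ge\|c\|$, and a bound $\chi\ge1$ on the norms of the inverses of all nonsingular submatrices of $A$. Then at most sixteen runs of the method, all with the same $A$ and the plain rule, yield an exact solution of (2.2) for data $b+\Delta b$ and $c+\Delta c$, where*

$$\|\Delta b\|\le(N\chi)^{O(1)}uB_b,\qquad \|\Delta c\|\le(N\chi)^{O(1)}uB_c .$$

No measure of degeneracy or near-degeneracy appears here. For a totally unimodular matrix, scaled to have norm at most one, we may take $\chi=2N^2$.

THEOREM 2.3. *Let Assumption 2.1 hold, and suppose some solution has $z+s>0$, as is always true if $Q=0$. Use the plain rule. At the last iterate with $\mu\ge\mu_*$, apply (2.4)–(2.5) with $\mu^+=0$, and set the smaller member of each pair $z_j^+,s_j^+$ to zero. There is a constant $\kappa=\kappa(M,q)$ such that, if $\kappa u\le1$, the result is within $\kappa u$ of a solution of (2.2).*

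THEOREM 2.4. *Let Assumption 2.1 hold, and use the floor rule. There is a constant $\kappa=\kappa(M,q)$ such that every iteration that begins with $\mu\ge\kappa u$ runs to completion and ends in $\mathcal N(\mu^+)$. In particular, if $\kappa u\le1$, the method attains (2.3) with $\mu<\kappa u$.*

## 3. The size of the computed factors.

Let $K$ be any sqd matrix (1.1). Put $T=\operatorname{diag}(H,G)$, so that $t^TJKt=t^TTt$ for all $t$. Let $\Omega=\operatorname{diag}(\Omega_j)$ be the diagonal part of

$$KT^{-1}K=\operatorname{diag}(H+A^TG^{-1}A,\ G+AH^{-1}A^T).$$

All these matrices are permuted along with $K$. For the exact factors, $\||L||D||L^T|\|=O(N\|KT^{-1}K\|)$ by [GV79]. Assumption 5.1 of [GSS96] carries such a bound over to the computed factors. That assumption can fail even when no pivot is below $\sqrt u$ or has the wrong sign.

*Example* 3.1. Use rounding to nearest with $u\le2^{-8}$, and subtract the terms in (2.6) one at a time in order. Let $\zeta$ be the power of two with $u\le\zeta^2\le2u$. Let $Q=L_0L_0^T$, where $L_0$ is $k\times k$ unit lower bidiagonal with subdiagonal entries $-2$. Take

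$$H=\operatorname{diag}(\zeta I,\ Q+\zeta I),\qquad A=\begin{pmatrix}2I&2I\\ 0&e_1^T\end{pmatrix},\qquad G=\zeta I_{k+1}.$$

Pivot on the first $k$ diagonals of $-G$, then on those of $H$, and then on the last diagonal of $-G$.

The first $k$ pivots add $4/\zeta$ to each diagonal of $H$, and the terms $\zeta$ are rounded away. The next $k$ pivots equal $4/\zeta$, and they leave exactly $Q$ in place of $Q+\zeta I$. The following $k$ pivots equal 1, and the corresponding entries in the last row of $L$ are $1,2,\dots,2^{k-1}$. Thus $\||L||D||L^T|\|\ge4^{k-1}$, whereas the exact factors give $O(k/\sqrt u)$.

**3.1. Rounding errors.** Define $g_j=|K_{jj}|+\sum_{k<j}l_{jk}^2|D_k|$ and $\Gamma=\operatorname{diag}(g_j)$. As far as the recurrences can be run, the standard analysis [Hig02, Chap. 8] gives

$$\begin{aligned}|(LDL^T-K)_{jk}|&\le O(Nu)\sum_{i\le k}|l_{ji}D_il_{ki}|\qquad(k<j),\\ \Big|\pi_j+\sum_{k<j}l_{jk}^2D_k-K_{jj}\Big|&\le O(Nu)\,g_j.\end{aligned}\tag{3.1}$$

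The second bound also covers relative errors $O(u)$ in forming $K_{jj}$. The computed solution of $K\hat x=f$ satisfies

$$L'D'L''^{\,T}\hat x=f',\tag{3.2}$$

where $L'$ and $L''$ are unit lower triangular, and $L',L'',D',f'$ differ from $L,L,D,f$ by componentwise relative amounts $O(Nu)$.

We shall often use the vector $t^k=L^{-T}e_k$. It depends only on the first $k$ rows of $L$, is supported on $\{1,\dots,k\}$, and has $t^k_k=1$. Moreover,

$$(LDL^Tt^k)_j=D_kl_{jk},\qquad (t^k)^TJ\,LDL^Tt^k=J_kD_k.\tag{3.3}$$

**3.2. A bound without the assumption.** Let $\gamma=C_0N^2u$, where $C_0$ is a sufficiently large absolute constant.

THEOREM 3.1. *Let $K$ be sqd and $4N\gamma\le1$. Suppose that either*

(a) *the plain rule is used and $16N\gamma\,\Omega\preceq T$; or*

(b) *the pivots are computed as $D_j=\pi_j+2\gamma J_jg_j$.*

*Then in every ordering the factorization runs to completion, with $J_jD_j\ge\lambda_{\min}(T)/2$ and $g_j\le8N\Omega_j$. The computed solution satisfies $(K+\Delta K)\hat x=f$ with*

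$$\|\Omega^{-1/2}\Delta K\,\Omega^{-1/2}\|\le32N\gamma.$$

*Proof.* Let $\eta=0$ in case (a) and $\eta=2\gamma$ in case (b). We have $|D_j|\le2g_j$. By (3.1) and the Cauchy–Schwarz inequality, on each computed leading block,

$$LDL^T=K+\eta J\Gamma+\Delta,\qquad\|\Gamma^{-1/2}\Delta\Gamma^{-1/2}\|\le\gamma.$$

We prove by induction that $g_k\le8N\Omega_k$ and

$$J_kD_k\ge\max\{\tfrac12(t^k)^TTt^k,\ \gamma(t^k)^T\Gamma t^k\}.\tag{3.4}$$

Assume both for $k<j$. Since $t^k_j=0$, (3.3) gives

$$|D_kl_{jk}|=|e_j^T(K+\Delta)t^k|\le\big(\sqrt{2\Omega_j}+\sqrt{\gamma g_j}\big)\sqrt{|D_k|}.$$

Hence $l_{jk}^2|D_k|\le4\Omega_j+2\gamma g_j$. As $|K_{jj}|\le\Omega_j$, summing gives $g_j\le4N\Omega_j+g_j/2$, which is the required bound on $g_j$.

Next, with $t=t^j$, (3.3) gives $J_jD_j\ge t^TTt+(\eta-\gamma)t^T\Gamma t$. In case (b) this implies (3.4) at once. In case (a) it does so because $2\gamma\Gamma\preceq T$ on the leading block of order $j$.

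Finally, (3.2) adds a perturbation bounded entrywise by $O(Nu)|L||D||L^T|$. Thus $\|\Gamma^{-1/2}\Delta K\Gamma^{-1/2}\|\le4\gamma$, and the result follows from $\Gamma\preceq8N\Omega$. ∎

Case (a) is akin to the result of [Mat92], and it is the case needed below. Case (b) gives a backward error bound of the kind obtained in [GSS96] for *every* sqd matrix, however ill-conditioned.

## 4. When no safeguard is needed.

In this section the implied constants are also independent of $\delta$. The first lemma shows that the barrier term supplies a regularization of order $\mu$ by itself.

LEMMA 4.1. *If $(z,s)\in\mathcal N(\mu)$, then $\|(z,s)\|_1\le3N$ and $\mu/(10N^2)\le W_{jj}\le10N^2/\mu$.*

*Proof.* Put $z'=\mu\mathbf 1+(1-\mu)z^*$ and $s'=\mu\mathbf 1+(1-\mu)s^*$. Then $M(z-z')=s-s'+p$ and $z'^Ts'\le N\mu$. By monotonicity,

$$\mu\|(z,s)\|_1\le z'^Ts+s'^Tz\le z^Ts+z'^Ts'+(z-z')^Tp\le2.1N\mu+0.1\mu(\|z\|_1+1).$$

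This proves the first claim. The second follows from $z_js_j\ge0.9\mu$. ∎

For any vector $d$, let $(\check z,\check s)=(z+d,s+h)$ be the result of evaluating (2.5) exactly. Its residuals at $\mu^+$ are

$$\check p=(M+W)d-f,\qquad\check\xi=-d\circ h/\mu^+.\tag{4.1}$$

Define $\lambda\ge0$ by $\lambda^2=\|d/z\|^2+\|h/s\|^2$.

LEMMA 4.2. *Let $(z,s)\in\mathcal N(\mu)$ and $\|\check p\|\le\delta^2(\mu/N)(1+\|d\|/N)$. Then $\lambda=O(\delta)$. Every pair within componentwise relative distance $\delta^2\mu/N^2$ of $(\check z,\check s)$ lies in $\mathcal N(\mu^+)$.*

*Proof.* The vector $\psi=d/z+h/s$ has entries $(\xi_j-\theta)/(1-\xi_j)$, so $\|\psi\|=O(\delta)$. Therefore

$$-\frac{d^Th}{\mu}=\frac12\sum_j(1-\xi_j)\Big(\frac{d_j^2}{z_j^2}+\frac{h_j^2}{s_j^2}-\psi_j^2\Big)\ge0.45\lambda^2-O(\delta^2).$$

Put $a=\mathbf 1-z^*$ and $a'=\mathbf 1-s^*$. Then $M(d+\theta\mu a)=h+\theta\mu a'+\check p-p$. Monotonicity gives

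$$-d^Th\le\theta\mu(a^Th+a'^Td)+\theta^2\mu^2N+(d+\theta\mu a)^T(\check p-p).$$

By Lemma 4.1, $\|d\|_1+\|h\|_1\le3N\lambda$. The right side is thus at most

$$\mu\big[3\delta\lambda+\delta^2+(3\lambda+\delta)(2\delta+3\delta^2\lambda)\big].$$

For small $\delta$, these bounds force $\lambda=O(\delta)$.

It follows that $\check z,\check s>0$, $\|\check\xi\|=O(\delta^2)$, and $\|\check p\|=O(\delta^2\mu/N)$. The stated perturbations preserve these estimates, which imply membership in $\mathcal N(\mu^+)$ when $\delta$ is small. ∎

When $\lambda=O(\delta)$, there is no harmful cancellation in (2.5). The stored pair then agrees with $(\check z,\check s)$ to componentwise relative accuracy $O(u)$.

*Proof of Theorem* 2.1. We may assume $\mu_*\le1$, so that $4N\gamma\le1$. The starting point is in $\mathcal N(1)$. Suppose $(z,s)\in\mathcal N(\mu)$ with $\mu\ge\mu_*$. By Lemma 4.1,

$$T\succeq\frac{\mu}{10N^2}I,\qquad \Omega_j\le\frac{21N^2}{\mu}.$$

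For large $C_*$, Theorem 3.1(a) applies. It gives $J_jD_j\ge\mu/(20N^2)\ge2\sqrt u$ and $\|\Delta K\|=O(N^5u/\mu)$. The error in forming $f$, including that in $r$, is $O(N^3u)$. Hence, for $C_*$ large enough in terms of $\delta$,

$$\|\check p\|=O(N^5u)\Big(\frac{\|d\|}{\mu}+1\Big)\le\frac{\delta^2\mu}{N^2}\,(\|d\|+\mu).\tag{4.2}$$

Lemma 4.2 now shows that the stored pair lies in $\mathcal N(\mu^+)$. ∎

The derivation of (4.2) is equally valid for $\mu^+=0$.

*Example* 4.1. Take $Q=0$, $A=\frac12\begin{pmatrix}1&1\\ 1&-1\end{pmatrix}$, and $b=c=(1,0)^T$. The solution $z=\mathbf 1$, $s=0$ is unique and nondegenerate. Use the order $x_1,y_1,y_2,x_2$ and the arithmetic of Example 3.1.

Suppose all $W_{jj}\le\sqrt u/4$. As in (1.2), the first pivot subtracts the same number $\tau\approx1/(4W_{11})$ from each entry of the $y$-block, and the original diagonals of that block are rounded away. The second pivot is $-\tau$, and the third is exactly zero. On the central path $W=\mu I$. The plain rule therefore breaks down on and near the path once $\mu\le\sqrt u/8$.

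## 5. Full accuracy for linear programs.

We now prove Theorem 2.2. Write $s=(s_x,s_y)$, and group the variables as $\bar x=(x,s_y)$ and $\bar y=(s_x,y)$. Call $(\bar x,\bar y)$ *complementary* if both vectors are nonnegative and $\bar x\circ\bar y=0$. Such a pair is exactly optimal for the data

$$b(\bar x)=Ax-s_y,\qquad c(\bar y)=A^Ty+s_x.$$

We use the following consequence of the sensitivity theorem [Sch86, Thm. 10.5], with $\Theta=2N^2\chi$.

*Proximity.* If $\bar x$ is primal optimal for data $(b',c')$, and the constraints with right side $b''$ are feasible, then $(b'',c')$ has a primal optimum within $\Theta\|b''-b'\|$ of $\bar x$. The corresponding statement holds for dual optima under changes of $c$.

Let $\Lambda$, with or without a subscript, denote known quantities of the form $(N\chi)^{O(1)}$. An *$(\alpha,\alpha')$-solver* takes floating-point data $b,c$ of a solvable problem, with bounds $B_b,B_c$. It returns a complementary pair such that

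$$\|\bar x\|\le\Lambda B_b,\quad\|\bar y\|\le\Lambda B_c,\quad\|b(\bar x)-b\|\le\Lambda\alpha B_b,\quad\|c(\bar y)-c\|\le\Lambda\alpha'B_c.\tag{5.1}$$

One run of the barrier method gives a $(u^{1/4},u^{1/4})$-solver. Indeed, proximity to the problems $(0,c)$ and $(b,0)$ gives optima of norms at most $\Theta B_b$ and $\Theta B_c$. Scaling $b$ and $c$ separately by powers of two therefore secures Assumption 2.1. Run the method until $\mu<\mu_*$, and set the smaller member of each pair $z_j,s_j$ to zero. Each change is $O(\sqrt{\mu_*})$, so (5.1) follows from Theorem 2.1, Lemma 4.1, and (2.3).

LEMMA 5.1. *Let $u\le\alpha^2\le1$. Two calls of an $(\alpha,\alpha')$-solver give an $(\alpha^2,\alpha')$-solver.*

*Proof.* Let $\Lambda_0$ be the constant of the given solver, and let the first call return $(\bar x,\bar y)$. By enlarging $\Lambda_0$, we may assume that $R=4\Theta\Lambda_0\alpha B_b$ is a floating-point number. Let $\ell$ be the computed value of $\max(\bar x-R\mathbf 1,0)$, and put $\bar x^1=\bar x-\ell$ exactly. Since $u\|\bar x\|\le R/4$,

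$$0\le\bar x^1\le\tfrac54R\,\mathbf 1,\qquad\bar x^1_j\ge\tfrac34R\quad\text{if }\ell_j>0.$$

The pair $(\bar x^1,\bar y)$ is complementary.

Evaluate $b-b(\ell)$ and subtract a bound on the rounding error. This gives a floating-point vector $b^1\le b-b(\ell)$ within $\Lambda uB_b$ of $b-b(\ell)$, and $\|b^1\|\le\Lambda\alpha B_b$. By proximity, the problem $(b,c(\bar y))$ has a primal optimum within $R/4$ of $\bar x$. That optimum is at least $\ell$, so the right side $b-b(\ell)$ is feasible. Hence so is $b^1$.

Call the solver on $(b^1,c)$, obtaining $(\bar x^2,\bar y^2)$. Then

$$\|b(\bar x^2+\ell)-b\|\le\Lambda_1\alpha^2B_b.$$

If $\Lambda_1\alpha>\Lambda_0$, the first pair already meets the required bounds, and we return it. Otherwise $\|b(\bar x^2)-b(\bar x^1)\|\le2\Lambda_0\alpha B_b$.

Consider the problem with data $(b(\bar x^2),c(\bar y))$. It has a primal optimum within $R/2$ of $\bar x^1$, and this optimum is positive on the support of $\ell$. All its dual optima therefore vanish on that support. One of them is within $2\Theta\Lambda_0\alpha'B_c$ of $\bar y^2$, again by proximity.

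Consequently, setting $\bar y^2$ to zero on the support of $\ell$ changes it by at most $\Lambda\alpha'B_c$. Return the resulting vector together with the computed sum $\bar x^2+\ell$. This pair is complementary and satisfies (5.1) with $\alpha^2$ in place of $\alpha$. ∎

Apply the lemma twice to the primal error and, by duality, twice to the dual error. The result is a $(u,u)$-solver that uses at most sixteen runs. This proves Theorem 2.2. ∎

## 6. The iterates near the solution set.

From here on, Assumption 2.1 holds, the problem is fixed, and implied constants may depend on it. We take $u$ sufficiently small, which can be enforced by increasing $\kappa$. The letter $C$ still denotes absolute constants independent of $\delta$.

We use the following theorem of Stoer and Wechs [SW98]. For a solvable monotone complementarity problem, the path $(z(\mu),s(\mu))$, $0<\mu\le1$, is well defined and smooth, and it converges to a solution $(z^0,s^0)$. It extends to $\mu=0$ as an analytic function of $\sqrt\mu$. It is analytic in $\mu$ if a strictly complementary solution exists.

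Put $\varepsilon=\mu$ in the strictly complementary case and $\varepsilon=\sqrt\mu$ otherwise. Then $(z(\mu),s(\mu))=(z^0,s^0)+O(\varepsilon)$. Let

$$\mathcal B=\{j:z^0_j>0\},\qquad\mathcal S=\{j:s^0_j>0\},$$

and let $\mathcal R$ contain the remaining indices. Since $z_j(\mu)s_j(\mu)=\mu$, both factors are $\asymp\sqrt\mu$ on $\mathcal R$. The set $\mathcal R$ is empty in the strictly complementary case.

LEMMA 6.1. *If $(z,s)\in\mathcal N(\mu)$, then all ratios $z_j/z_j(\mu)$ and $s_j/s_j(\mu)$ are within $C\delta$ of 1. Consequently*

$$W_{jj}\asymp\mu\ \text{ on }\mathcal B,\qquad W_{jj}\asymp1\ \text{ on }\mathcal R,\qquad W_{jj}\asymp1/\mu\ \text{ on }\mathcal S.\tag{6.1}$$

*Proof.* Write $z\circ(s+p)=\mu(\mathbf 1-\xi')$, so that $\|\xi'\|\le4\delta$. Put $\alpha_j=z_j/z_j(\mu)$. Monotonicity applied to $z-z(\mu)$ gives

$$\sum_j(\alpha_j-1)(\alpha_j-1+\xi'_j)/\alpha_j\le0.$$

A term can be negative only if $|\alpha_j-1|\le|\xi'_j|$, and it is then at least $-\xi_j'^2$. Every term is therefore at most $16\delta^2$. This forces $|\alpha_j-1|\le C\delta$, and the rest follows. ∎

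The directions along the solution set lie in the subspace

$$\mathcal V=\{v:\ v_j=0\text{ for }j\notin\mathcal B,\ \ (Mv)_j=0\text{ for }j\notin\mathcal S\}.$$

For $v\in\mathcal V$ we have $v^TMv=0$, and hence $M^Tv=-Mv$. We measure the drift of the variables that stay positive by $\beta\ge0$, where

$$\beta^2=\sum_{j\in\mathcal B}\Big(\frac{z_j}{z_j^0}-1\Big)^2+\sum_{j\in\mathcal S}\Big(\frac{s_j}{s_j^0}-1\Big)^2.$$

LEMMA 6.2. *Let $(z,s)\in\mathcal N(\mu)$.*

(a) *There is $v\in\mathcal V$ with $z=z^0+v+O(\varepsilon)$ and $s=s^0+Mv+O(\varepsilon)$.*

(b) *$\beta\le2\|\xi_{\mathcal B\cup\mathcal S}\|+6N\|p\|/\mu+O(\varepsilon)$.*

(c) *If $d$ satisfies the final inequality in (4.2), the drift of $(\check z,\check s)$ satisfies $\check\beta\le\beta/2+O(\varepsilon)$.*

*Proof.* The vector $z-z^0$ is $O(\varepsilon)$ outside $\mathcal B$, and $M(z-z^0)=s-s^0+p-\mu r$ is $O(\varepsilon)$ outside $\mathcal S$. Thus $z-z^0$ satisfies the fixed linear equations defining $\mathcal V$ to within $O(\varepsilon)$. This proves (a).

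Parts (b) and (c) are trivial unless $\mu$ is small. We may therefore assume that the ratios in the definition of $\beta$ lie in $[0.9,1.1]$. With $w=Mv$,

$$v^Tp=v^T(s(\mu)-s)+w^T(z(\mu)-z).$$

For $j\in\mathcal B$,

$$s_j(\mu)-s_j=(\mu/z_j)\big(\xi_j+v_j/z_j^0+O(\varepsilon)\big),$$

and the symmetric formula holds on $\mathcal S$. Let $a$ have entries $v_j/z_j^0$ on $\mathcal B$ and $w_j/s^0_j$ on $\mathcal S$. Define $a'$ in the same way with $z,s$ in the denominators. Then

$$v^Tp/\mu=a'^T\big(\xi_{\mathcal B\cup\mathcal S}+a+O(\varepsilon)\big).$$

Now $a'^Ta\ge0.9\|a'\|^2$, $\|v\|\le3N\|a'\|$, and $\beta\le1.1\|a'\|+O(\varepsilon)$. These give (b).

For (c), Lemma 4.2 applies. By (4.1),

$$\|\check\xi_{\mathcal B\cup\mathcal S}\|\le C\delta(\beta+\check\beta),\qquad \|d\|\le3N(\beta+\check\beta)+O(\varepsilon).$$

Part (b) at the new point, together with (4.2), gives $\check\beta\le C\delta(\beta+\check\beta)+O(\varepsilon)$. The claim follows for small $\delta$. ∎

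In one iteration $\varepsilon$ retains at least $0.9$ of its value, and storing the iterate changes $\beta$ by $O(u)$. Induction with part (c) therefore gives

$$\beta=O(\varepsilon)\quad\text{at all the iterates covered by Theorem 2.1.}\tag{6.2}$$

*Proof of Theorem* 2.3. Here $\varepsilon=\mu\asymp\sqrt u$, and (6.2) gives $(z,s)=(z^0,s^0)+O(\mu)$. Let $e=\check z-z^0$. Since $\mu^+=0$,

$$(M+W)e=\check p+\big[W(z-z^0)-s^0\big].$$

The bracketed vector is $O(\mu^2)$ on $\mathcal B$. On $\mathcal S$ it equals $s-s^0=O(\mu)$. Monotonicity, Lemma 4.1, (4.2), and (6.1) give

$$\|W^{1/2}e\|\le\|W^{-1/2}(M+W)e\|\le10\delta^2\|W^{1/2}e\|+O(\mu^{3/2}).$$

Thus $e=O(\mu)$ on $\mathcal B$, and $\check z=O(\mu^2)$ on $\mathcal S$. It follows that $d=O(\mu)$ and $\check p=O(\mu^2)$. Moreover, $\check s=-Wd$ is $O(\mu^2)$ on $\mathcal B$ and $s^0+O(\mu)$ on $\mathcal S$.

The entries set to zero are therefore $z_{\mathcal S}$ and $s_{\mathcal B}$, and they are $O(u)$. The output satisfies $Mz+q-s=O(u)$. As in Lemma 6.2(a), it is within $O(u)$ of $(z^0+v,s^0+Mv)$ for some $v\in\mathcal V$ with $v=O(\mu)$. For small $u$, this point solves (2.2). ∎

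## 7. The pivot floor.

Example 3.1 shows that the floor rule does not control growth uniformly over all sqd matrices. We now show that it does control growth on the matrices generated by a fixed problem.

**7.1. Three kinds of pivot.**

LEMMA 7.1. *Let $W$ satisfy (6.1) with $u\le\mu\le\mu_*$, and let $f=O(1)$. With the floor rule and any ordering, the computed solution of (2.4) satisfies*

$$(M+W'+E)d=f+O(u),$$

*where $W'$ is diagonal, $W'_{jj}=(1+O(u))W_{jj}$, and*

$$\|E\|=O(\sigma),\qquad\|(M+W'+E)^{-1}\|=O(1/\sigma).$$

*Proof.* There are finitely many orderings, so we may fix one. Note that $\mu=O(\sigma)$ and $u\asymp\sigma^2$. Write $K=K_0+WJ$ with $K_0=MJ$, and let $[k]=\{1,\dots,k\}$. Two indices are *alike* if they have the same sign in $J$. Vectors and matrices are padded with zeros as needed.

Define

$$\mathcal V_k=\{v:\ \operatorname{supp}v\subseteq\mathcal B\cap[k],\ \ (K_0v)_i=0\text{ for }i\in[k]\setminus\mathcal S\}.$$

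For $v\in\mathcal V_k$ we have $v_x^TQv_x=v^TJK_0v=0$, so $Qv_x=0$. Hence $\mathcal V_k=\mathcal V_k^+\oplus\mathcal V_k^-$, where the summands are supported on indices of the indicated sign. Furthermore,

$$v\in\mathcal V_k^\pm\ \Longrightarrow\ (K_0v)_i=0\ \text{ for every index } i\le N \text{ of sign }\pm.\tag{7.1}$$

Let $\tilde K_k$ be the leading block of $LDL^T$ of order $k$. We prove the following statements by induction on $k$.

(i) $\tilde K_k$ differs from the corresponding block of $K$ by a diagonal matrix $O(u)W$ plus a matrix $O(\sigma)$. The entries of the latter that join unlike indices are $O(\sigma^2)$.

(ii) $\tilde K_k^{-1}=X^+-X^-+O(1)$, where $X^\pm$ is symmetric positive semidefinite with range $\mathcal V_k^\pm$ and nonzero eigenvalues $\asymp1/\sigma$.

(iii) Each pivot $i\le k$ is of a kind described by the first three columns of the following table. Here $v=O(1)$ lies in $\mathcal V_i$ for a small pivot and in $\mathcal V_{i-1}$ for a large one.

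| Kind | Size of $D_i$ | $t^i$ | $D_il_{ji}$, $j$ like $i$ | $D_il_{ji}$, $j$ unlike $i$ |
|---|---|---|---|---|
| small | $\asymp\sigma$ | $v+O(\sigma)$, $v$ with the sign of $i$ | $O(\sigma)$ | $O(1)$ |
| medium | $\gtrsim1$ | $O(1)$ | $O(1)$ | $O(1)$ |
| large | $\gtrsim1/\sigma$ | $v/\sigma+O(1)$, $v$ with the opposite sign | $O(1/\sigma)$ | $O(1)$ |

*The rows of $L$.* Statement (iii) implies the last two columns for all $j>i$, by induction on $i$. Those columns for earlier pivots show that all earlier products in (3.1) are $O(1/\sigma)$. Then (3.1) and (3.3) give

$$(1+O(u))D_il_{ji}=(K_0t^i)_j+O(\sigma\|t^i\|),$$

and (7.1) yields the tabulated bounds.

In particular, for $j\ge j'\ge i$ with $j>i$,

$$l_{ji}D_il_{j'i}=O(1/\sigma),\quad\text{and this product is }O(1)\text{ if }j,j'\text{ are unlike}.\tag{7.2}$$

Now let $j=k+1$. Let $\bar K$ be the leading block of order $j$, formed with $\pi_j$ in place of $D_j$. By (3.1) and (7.2), $\bar K$ satisfies (i).

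*The next pivot.* We treat $J_j=1$. The other case is identical after changing the signs of $K$ and $J$. Let $a$ consist of the first $k$ entries of column $j$ of $K_0$, and let $\tilde a=a+O(\sigma)$ be the corresponding part of $\bar K$. With $t=t^j$,

$$t=e_j-\tilde K_k^{-1}\tilde a,\qquad\pi_j=\bar K_{jj}-\tilde a^T\tilde K_k^{-1}\tilde a,\qquad\bar Kt=\pi_je_j,$$

$$\tilde K_j^{-1}=\tilde K_k^{-1}+tt^T/D_j.\tag{7.3}$$

By (7.1), $X^+a=0$.

The space $\mathcal V_j^-$ equals $\mathcal V_k^-$ if $j\in\mathcal S$, and it equals $\mathcal V_k^-\cap a^\perp$ otherwise. The space $\mathcal V_j^+$ equals $\mathcal V_k^+$ unless it contains a vector $v$ with $v_j=1$. In that event its dimension is larger by one, and $a^Tv^-=v^TK_0v^-=0$ for every $v^-\in\mathcal V_k^-$. There are therefore three cases.

*Case* 1: *$a$ is not orthogonal to $\mathcal V_k^-$.* Put $\varphi=a^TX^-a\asymp1/\sigma$. Let $\omega=W_{jj}$ if $j\in\mathcal S$, and $\omega=0$ otherwise. Then

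$$t=X^-a+O(1),\qquad\pi_j=\omega+\varphi+O(1).$$

The pivot is large and is not modified. By (7.3), statement (ii) holds with $X^-$ replaced by

$$X^--\frac{X^-aa^TX^-}{\omega+\varphi}.$$

Indeed, if $\omega=0$, this matrix is semidefinite with range $\mathcal V_k^-\cap a^\perp$, and its nonzero eigenvalues interlace those of $X^-$. If $j\in\mathcal S$, then $\omega\gtrsim\varphi$, and the matrix lies between $X^-$ and a fixed positive multiple of $X^-$.

*Case* 2: *$a\perp\mathcal V_k^-$ and $\mathcal V_j^+=\mathcal V_k^+$.* Now $t=O(1)$. With $\varphi=t^TTt$, statement (i) gives

$$\pi_j=t^TJ\bar Kt=(1+O(u))\varphi+O(\sigma).$$

By (6.1), $t$ is $O(\sqrt\varphi)$ outside $\mathcal B$, and $Wt$ is $O(\sqrt\varphi)$ outside $\mathcal S$. Since $\bar Kt=\pi_je_j$, the vector $t$ satisfies the equations defining $\mathcal V_j$ to within $O(\sqrt\varphi+\varphi+\sigma)$.

But $t_j=1$, while every vector in $\mathcal V_j$ vanishes at $j$. Hence $\varphi\gtrsim1$. The pivot is medium and is not modified, and (ii) holds with the same $X^\pm$.

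*Case* 3: *$\mathcal V_j^+$ contains a fixed vector $v$ with $v_j=1$.* Within $[j]$, the vector $K_0v$ is supported on negative indices in $\mathcal S$. On those indices put $v'_i=-(K_0v)_i/\bar K_{ii}=O(\mu)$, and put $v'_i=0$ elsewhere. By (i),

$$\rho\equiv\bar K(v+v')=O(\sigma).$$

Let $v^-\in\mathcal V_k^-$ be a unit vector. It is orthogonal to $K_0v$, and by (7.1) it is orthogonal to $K_0v'$. Its support is disjoint from those of $v$ and $v'$. Using the bound in (i) for unlike indices, we obtain

$$(v^-)^T\rho=O(\sigma^2)+O(\sigma\mu)=O(\sigma^2).$$

Hence $X^-\rho=O(\sigma)$, and

$$t=v+v'-\tilde K_k^{-1}\rho_{[k]}=\bar v+O(\sigma),\qquad\bar v=v-X^+\rho\in\mathcal V_j^+.$$

Here $\bar v=O(1)$ and $\bar v_j=1$. Also $\pi_j=t^T\rho=O(\sigma)$. The floor therefore changes the pivot by $O(\sigma)$ and ensures $D_j\asymp\sigma$. The pivot is small, and (i) is preserved. By (7.3), statement (ii) holds with $X^+$ replaced by $X^++\bar v\bar v^T/D_j$. This completes the induction.

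*The triangular solves.* The table gives

$$\big\||D|^{-1/2}L^{-1}\big\|=O(\sigma^{-1/2}),\qquad\big\||L-I|\,|D|^{1/2}\big\|=O(\sigma^{-1/2}).$$

In (3.2) we therefore have $L'|D|^{1/2}=L|D|^{1/2}(I+O(u/\sigma))$, and likewise for $L''$. Hence $\|(L'D'L''^{\,T})^{-1}\|=O(1/\sigma)$.

By (i) and (7.2), $L'D'L''^{\,T}$ differs from $K$ by a diagonal matrix $O(u)W$ plus a matrix $O(\sigma)$. Finally $f'=f+O(u)$, and $d=J\hat x$. ∎

**7.2. Proof of Theorem 2.4.** While $\mu\ge\mu_*$, the floor is inactive and Theorem 2.1 applies. By (6.2), the first iterate with $\mu<\mu_*$ has $\beta=O(\sqrt\sigma)$.

Now let $\kappa u\le\mu<\mu_*$ and $(z,s)\in\mathcal N(\mu)$. The implied constants below do not depend on $\kappa$. Let $d^*$ be the exact solution of (2.4). Lemmas 4.2 and 6.2 apply to this step, and they give

$$d^*=v+O(\sqrt\mu),\qquad v\in\mathcal V,\qquad\|v\|=O(\beta+\sqrt\mu).$$

Put $\hat v=v-W^{-1}Mv$. Since $v$ is supported on $\mathcal B$ and $Mv$ on $\mathcal S$,

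$$(M+W)\hat v=Wv-MW^{-1}Mv=O(\mu\|v\|).$$

The vector $d^0=d^*-\hat v$ therefore satisfies

$$d^0=O(\sqrt\mu),\qquad Wd^0=O(1),\qquad f-(M+W)d^0=O(\mu\|v\|).$$

The error in forming $f$ is $O(u)$, so Lemma 7.1 gives

$$(M+W'+E)(d-d^0)=O(\mu\|v\|+\sigma\sqrt\mu+u).$$

Using the bound on the inverse and $\sigma\le2\sqrt\mu$, we find

$$\|d\|=O(\sqrt\mu+\mu\beta/\sigma).\tag{7.4}$$

In particular $d=O(1)$, and then $W'd=O(1)$ by Lemma 7.1. It follows that

$$\|\check p\|=O(\sigma\|d\|+u)=O\big(\mu(\kappa^{-1/2}+\beta)\big).\tag{7.5}$$

Suppose $\kappa$ is large and $\beta$ is below a suitable constant. Then $\|\check p\|\le\delta^2\mu/N$, and Lemma 4.2 places the stored iterate in $\mathcal N(\mu^+)$. Moreover, $h=Md+O(\mu)$, so (7.4) gives

$$\beta^+\le\big(1+O(\mu/\sigma)\big)\beta+O(\sqrt\mu).$$

The values of $\mu$ decrease geometrically from $\mu_*=O(\sigma)$. Over the remaining iterations, therefore,

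$$\sum\mu/\sigma=O(1),\qquad\sum\sqrt\mu=O(\sqrt\sigma).$$

By induction, $\beta=O(\sqrt\sigma)=O(u^{1/4})$ throughout. For small $u$ this is below the required constant, which closes the induction. ∎

## 8. Conclusions.

Two mechanisms allow a barrier method to keep an arbitrary fixed ordering. Down to $\mu\approx\sqrt u$, the barrier term itself regularizes the system. For linear programs, restarts or a final full step then square the error. Below $\mu\approx\sqrt u$, a pivot floor perturbs the system by $O(\sqrt u)$, which may far exceed $\mu$. The proof of Theorem 2.4 shows that the iteration tolerates this because the perturbation mainly affects motion along the solution set, where the total drift is small.

The analysis has limits. It concerns a short-step method in which every variable and constraint has a barrier term. It does not cover the long-step heuristics of [Van99] or the deferral of structurally zero pivots mentioned in [GSS96]. The exponents of $N$ and $\chi$ have not been optimized, and the constants in Theorems 2.3 and 2.4 are not explicit. No numerical experiments are reported.
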